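# Exact sampling in large hierarchical Bayesian linear inverse problems at a constant multiple of the cost of a MAP estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov subspace methods compute maximum a posteriori (MAP) estimates for very large linear inverse problems. Uncertainty quantification appears to be much harder, especially when the noise level and the regularization parameters are unknown, because their posterior contains a large determinant. We show that the additional cost is only a constant factor. Suppose that the noise and prior covariances depend linearly on $p$ hyperparameters and vary by at most a factor $\varrho$. Let $k$ be the number of generalized Golub-Kahan iterations needed for the MAP estimate when the hyperparameters are known. We construct an algorithm that returns an exact, independent sample from the joint posterior of the hyperparameters and the unknown. For data drawn from the model, it uses $C(p,\varrho)\,k$ matrix-vector products on average. The constant does not depend on the forward operator, the dimensions, the signal-to-noise ratio or the hyperprior. We also show that the Krylov subspace generated by the data cannot suffice by itself, and that no such bound holds for worst-case data.

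## 1 Introduction

For many large inverse problems, a single regularized solution is about all that one can afford to compute. Saibaba, Chung and Petroske [1] investigated how much uncertainty information is available at a similar price. They fix the regularization parameter with a hybrid method, reuse its generalized Golub-Kahan (gen-GK) basis to approximate the posterior covariance, and generate approximate samples by Lanczos iterations. Their error bounds are small only after the basis has captured nearly all of the prior-preconditioned Hessian, and uncertainty in the regularization parameter is not represented. We ask whether the full posterior, with no approximation, can be sampled at a cost comparable to that of one solution.

We consider the model
$$d=As+\delta,\qquad \theta\sim\pi_0,\qquad \delta\mid\theta\sim\mathcal N(0,R_\theta),\qquad s\mid\theta\sim\mathcal N(\mu,Q_\theta),\tag{1}$$
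where $A\in\mathbb R^{m\times n}$, and $s$ and $\delta$ are independent given $\theta$. The hyperprior $\pi_0$ is any probability measure on a compact set $\Theta\subset\mathbb R^p$. The covariances are positive definite on $\Theta$ and satisfy
$$R_\theta=\sum_{i=1}^p\theta_iR_i,\quad Q_\theta=\sum_{i=1}^p\theta_iQ_i,\qquad R_\theta\preceq\varrho R_{\theta'},\quad Q_\theta\preceq\varrho Q_{\theta'}\quad(\theta,\theta'\in\Theta)\tag{2}$$
for a known $\varrho\ge1$. The symmetric matrices $R_i,Q_i$ need not commute. This covers an unknown noise variance and regularization parameter in bounded ranges, separate noise levels for several instruments, and mixtures of Matérn or space-time kernels with unknown weights. As in [1], operations with $R_\theta^{\pm1/2}$ are inexpensive, but we never form $Q_\theta^{-1}$ or $Q_\theta^{1/2}$.

Put $b=d-A\mu$ and $C_\theta=R_\theta+AQ_\theta A^\top$. Given $\theta$, the posterior of $s$ is Gaussian. The marginal posterior of $\theta$ is
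$$\pi_{\rm post}(d\theta)\propto(\det C_\theta)^{-1/2}\exp\!\big(-\tfrac12b^\top C_\theta^{-1}b\big)\,\pi_0(d\theta).\tag{3}$$

**Overview of main contributions.** The main result, Theorem 4.4, states that an exact sample of $(\theta,s)$ costs on average a constant multiple of the MAP iteration count of the problem at hand. It requires no assumption on spectral decay, spectral gaps, identifiability or unimodality. The contributions are as follows.

- We convert convergence of gen-GK into a polynomial upper bound for an inverse square root, with error of bounded trace. This gives exact samples of $s$ given $\theta$.
- We sample (3) by a rejection method with a random envelope, in which the determinant cancels. A bounded number of auxiliary vectors gives a constant acceptance probability in every dimension.
- We prove three lower bounds. The gen-GK process started from the data cannot by itself approximate (3). Evaluating the posterior odds can require $\Omega(m)$ products when sampling requires $O(1)$. Sampling for worst-case data can also require $\Omega(m)$ products.

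The standard Gibbs sampler for hierarchical inverse problems slows down under mesh refinement, and its noncentered version slows down for small noise [3]. Sampling the marginal (3) avoids this but requires determinants [4]. Low-rank and gen-GK approximations have been used for hyperparameter inference in [5–8]; their accuracy depends on capturing the data-informed subspace. Determinant-free Markov chains appear in [10–12], and a chain that corrects truncated solves for fixed $\theta$ appears in [21]. These chains are exact only asymptotically. For point estimation, Stein, Chen and Anitescu [9] showed that a bounded number of random probes loses only a bounded factor in statistical efficiency when the covariance is well conditioned. We know of no published method that samples (3), even approximately, at a cost proved to be a constant multiple of one solve.

Several ingredients are borrowed. Representing a determinant by $S$ Gaussian vectors and an $S$th root is due to Clark and Kennedy [13]. Our rejection step is related to the exchange algorithm [14] and to Fill's interruptible algorithm [15]. The preliminary estimator is a randomized form of those in [16, 17]. Deciding acceptance from converging bounds is the series method [18], applied to matrix quadratic forms in [19]. The one-sided polynomials are of Gauss-Radau type [20].

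Section 2 defines the benchmark and the model of computation. Section 3 develops the polynomial approximations, and Section 4 gives the samplers and the main theorem. Section 5 contains examples and lower bounds, and Section 6 concludes. Longer proofs are in Appendix A.

## 2 Background

### 2.1 The cost of the MAP estimate

Fix $\theta$ and omit it from the notation. Let $H=A^\top R^{-1}A$. The conditional posterior has covariance $\Gamma=(Q^{-1}+H)^{-1}$ and mean $s_{\rm post}=\mu+\Gamma A^\top R^{-1}b$. Let $\kappa_1\ge\dots\ge\kappa_m\ge0$ be the eigenvalues of
$$K=R^{-1/2}AQA^\top R^{-1/2}.$$

The $l$th gen-GK iterate $s_l$ minimizes $\|s-s_{\rm post}\|_{\Gamma^{-1}}$ over $\mu+Q\,\mathcal K_l(HQ,A^\top R^{-1}b)$; see [1, 2]. If $b\sim\mathcal N(0,C_\theta)$, then diagonalizing $K$ gives
$$\|s_l-s_{\rm post}\|_{\Gamma^{-1}}^2=\min_{\deg r\le l,\ r(-1)=1}\ \sum_i\kappa_i\,r(\kappa_i)^2g_i^2,\tag{4}$$
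with independent standard normal $g_i$.

**Definition 2.1.** The *MAP iteration count* $k$ is the least $l\ge1$ for which the expectation of (4) is at most $1/16$ for every $\theta\in\Theta$.

Thus $k$ iterations locate the MAP estimate to a quarter of a posterior standard deviation, in root mean square. Our algorithms do not need to know $k$.

### 2.2 Model of computation

We work in exact real arithmetic with access to uniform and normal random numbers. A *product* is one multiplication of a vector by $A$, $A^\top$ or some $Q_i$, and cost is the number of products.

We do not count scalar computations or computations in the $p$ variables $\theta$. These include maximizing an explicit polynomial over $\Theta$, and integrating against or sampling from $\pi_0$ weighted by the exponential of a polynomial. Draws from the prior $\mathcal N(0,Q_\theta)$ are counted separately. They do not involve $A$ and are needed only for $s$.

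Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$, $\varrho$ and any moment order that appears.

## 3 One-sided polynomial approximations

An exact sampler needs inequalities that remain valid when a Krylov iteration has missed part of the spectrum. The approximations below are therefore one-sided on an entire half-line. Their accuracy affects only the cost.

### 3.1 Whitening

Fix $\theta$ and $l\ge1$, and draw independent $g_1,\dots,g_5\sim\mathcal N(0,I_m)$. Let $r$ be the minimizer of least degree of
$$\sum_{a=1}^5g_a^\top K(I+K)\,r(K)^2g_a\qquad\text{subject to }\deg r\le l,\ r(-1)=1.\tag{5}$$
Computing $r$ takes $O(l)$ products. Define
$$\psi(\kappa)=\int_1^\infty\Big(1+\frac{\kappa\,r(\kappa)^2}{t\,r(-t)^2}\Big)\frac{dt}{\pi(t+\kappa)\sqrt{t-1}},\qquad D(\kappa)=(1+\kappa)\psi(\kappa)^2-1,$$
and let $\varepsilon=\sum_i\kappa_i(1+\kappa_i)r(\kappa_i)^2$.

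**Proposition 3.1.** *The function $\psi$ is a polynomial of degree at most $2l$, and*
$$1\le\sqrt{1+\kappa}\;\psi(\kappa)\le1+\kappa\,r(\kappa)^2\qquad\text{for all }\kappa\ge0.\tag{6}$$
*Moreover, $\mathbb E\min\{1,3\varepsilon\}\le15e^{-l/(15k)}$.*

*Proof.* See Appendix A.1. ∎

We call $P=\psi(K)R^{-1/2}$ a *whitening of order $l$ at $\theta$*. It is invertible, and $PC_\theta P^\top=I+D(K)\succeq I$. We call it *accurate* if $\varepsilon\le1/3$. In that case $0\le D(\kappa_i)\le3\kappa_ir(\kappa_i)^2$, so $\operatorname{tr}D(K)\le1$.

### 3.2 Fractional powers

For $0<\alpha\le1$ let $f_\alpha(x)=(1-x^{-\alpha})/\alpha$. Let $B\sim\mathrm{Beta}(1+\alpha,1-\alpha)$, with $B=1$ if $\alpha=1$, and put $x_B=1+B(x-1)$. Euler's integral for the hypergeometric function gives
$$f_\alpha(x)=\mathbb E\,\frac{x-1}{x_B}=(x-1)-(x-1)^2\,\mathbb E\,\frac B{x_B}\qquad(x>0).$$
For an integer $j\ge1$ put $\rho_j=(1-x_B/j)^{2j^2}$ and define
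$$f^+_{\alpha,j}(x)=(x-1)-(x-1)^2\,\mathbb E\,\frac{B(1-\rho_j)}{x_B},\qquad f^-_{\alpha,j}(x)=f^+_{\alpha,j}(x)-\varrho\,(x-1)^2\,\mathbb E\rho_j.$$
These are polynomials of degree at most $2j^2+2$.

**Proposition 3.2.** *Let $X\succeq\varrho^{-1}I$ be symmetric, and put $E=X-I$ and $\omega=2+\|E\|_F$.*

*(a) We have $f^-_{\alpha,j}\le f_\alpha\le f^+_{\alpha,j}$ on $[\varrho^{-1},\infty)$, and $f^+_{\alpha,j}-f^-_{\alpha,j}\le\varrho e^{-2j/\varrho}(x-1)^2$ on $[\varrho^{-1},j]$.*

*(b) Suppose $a=a_0+\sum_{i=1}^Sc_i\,v_i^\top f_{\alpha_i}(X)v_i\ge0$, with $a_0,c_i,v_i$ given, and let $W=\sum_i|c_i|\,\|Ev_i\|^2$. An event of probability exactly $e^{-a}$ can be simulated with at most $CS(\omega+\log(2+W))^2$ multiplications by $X$ in expectation.*

*(c) An exact draw from $\mathcal N(0,X^\alpha)$ can be generated with at most $C\omega^6$ multiplications by $X$ in expectation.*

*Neither procedure needs to know $\omega$ or an upper bound for $X$.*

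*Proof.* See Appendix A.1. ∎

## 4 Sampling from the posterior distribution

### 4.1 Method 1: Sampling $s$ given $\theta$

By (6) we have $D(0)=0$, so $D_1(\kappa)=D(\kappa)/\kappa$ is a polynomial.

**Algorithm 1.** For $l=1,2,4,\dots$, until a value is returned:

1. Compute $\psi$ of order $l$ at $\theta$, and draw $z_0\sim\mathcal N(0,Q)$.
2. Set $z=z_0+\psi(QH)\,QA^\top R^{-1}b$.
3. With probability $\exp\big(-\tfrac12z^\top HD_1(QH)z\big)$, return $s=\mu+\psi(QH)z$.

**Proposition 4.1.** *For every $b$, a returned vector has law $\mathcal N(s_{\rm post},\Gamma)$. The attempt of order $l$ costs $O(l)$ products. If $b\sim\mathcal N(0,C_\theta)$, this attempt fails with probability at most $15e^{-l/(15k)}$.*

*Proof.* See Appendix A.3. ∎

### 4.2 Method 2: Sampling $\theta$

Let $P$ be a whitening at some $\theta_0\in\Theta$, and set
$$X_\theta=PC_\theta P^\top,\qquad E_\theta=X_\theta-I,\qquad y=Pb.$$
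By (2), $X_\theta\succeq\varrho^{-1}I$ on $\Theta$, whether or not $P$ is accurate. Since $P$ does not depend on the variable $\theta$, we have $\pi_{\rm post}\propto e^{-\Phi}\pi_0$ with
$$\Phi(\theta)=\tfrac12\log\det X_\theta-\tfrac12y^\top f_1(X_\theta)y.$$

For $G\in\mathbb R^{m\times S}$ define
$$\widehat\Phi_G(\theta)=\frac1{2S}\operatorname{tr}\big(G^\top f_{1/S}(X_\theta)G\big)-\frac12y^\top f_1(X_\theta)y.$$
Let $\Phi_G^-$ be obtained by replacing $f_{1/S}$ with $f^-_{1/S,j}$ and $f_1$ with $f^+_{1,j}$. Then $\Phi_G^-$ is a polynomial in $\theta$, and $\Phi_G^-\le\widehat\Phi_G$ on $\Theta$. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^{m\times S}$.

**Lemma 4.2.** *Let $U$ be continuous on $\Theta$, let $q\propto e^{-U}\pi_0$, and let $M(G)=\max_\Theta(U-\Phi_G^-)$. Draw $\theta\sim q$, draw $G$ with independent $\mathcal N(0,X_\theta^{1/S})$ columns, and accept with probability*
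$$\exp\big(U(\theta)-\widehat\Phi_G(\theta)-M(G)\big).\tag{7}$$
*Then an accepted $\theta$ has law $\pi_{\rm post}$, and the probability of acceptance is*
$$\frac{\int e^{-\Phi}d\pi_0}{\int e^{-U}d\pi_0}\int e^{-M(G)}\,\gamma(dG).\tag{8}$$

*Proof.* The number (7) is at most one because $\Phi_G^-\le\widehat\Phi_G$. Given $\theta$, the density of $G$ with respect to $\gamma$ is
$$(\det X_\theta)^{-1/2}\exp\big(\tfrac12\operatorname{tr}G^\top(I-X_\theta^{-1/S})G\big)=e^{\widehat\Phi_G(\theta)-\Phi(\theta)}.$$
Multiply this by $q$ and by (7). On the event of acceptance, $(\theta,G)$ has the measure
$$\frac{e^{-\Phi(\theta)}\pi_0(d\theta)}{\int e^{-U}d\pi_0}\cdot e^{-M(G)}\gamma(dG).$$
This is a product measure, and both claims follow. ∎

The envelope $M(G)$ is computed after $G$ has been drawn, so no bound on the determinant is required. It remains to choose $P$ and $U$ so that (8) is not small. In the next algorithm, $G_0,G_1,G_2$ are independent standard Gaussian matrices.

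**Algorithm 2 (a trial with parameters $l$ and $j$).** Put $S=j^4$.

1. *Center.* Compute a whitening $\bar P$ of order $l$ at a fixed $\bar\theta\in\Theta$, and set $\bar X_\theta=\bar PC_\theta\bar P^\top$ and $\bar y=\bar Pb$. With $G_0\in\mathbb R^{m\times S}$, define the seminorm $\langle\theta\rangle=S^{-1/2}\|\bar X_\theta G_0\|_F$ on $\mathbb R^p$. Let $\hat\theta$ minimize $J(\theta)=\langle\theta\rangle^2-2\bar y^\top\bar X_\theta\bar y$ over $\Theta$.
2. *Round.* Take a grid, independent of $b$, whose cells are cubes of diameter one for $\langle\cdot\rangle$. Let $\theta_0$ be the lexicographically first point of $\Theta$ in the closure of the cell containing $\hat\theta$. Compute a whitening $P$ of order $l$ at $\theta_0$.
3. *Propose.* With $G_1\in\mathbb R^{m\times S}$, set $U=(1-1/j)\Phi^-_{G_1}$ and $q\propto e^{-U}\pi_0$.
4. *Screen.* With $G_2\in\mathbb R^{m\times7}$, compute $F=\int\big(\|E_\theta G_2\|_F^6+\|E_\theta y\|^6\big)\,q(d\theta)$. If $F>j$, the trial fails.
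5. *Sample.* Run the procedure of Lemma 4.2 up to $j$ times, using Proposition 3.2(b) and (c). Return the first accepted $\theta$. If there is none, the trial fails.

Rounding limits the dependence of $P$ on the data. Screening keeps an unsuccessful trial from being expensive.

**Proposition 4.3.** *Let $l\ge1$ and $j\ge2$.*

*(a) For every $d$, the expected cost of the trial is at most $Cl\,j^{2p+5}$.*

*(b) If $d$ is drawn from (1), then for every $N\ge1$ the trial fails with probability at most $30e^{-l/(15k)}+Cj^{-N}$.*

*Proof.* See Appendix A.3. ∎

### 4.3 Discussion

The complete sampler proceeds in stages $t=1,2,\dots$. Stage $t$ runs a trial with $l=\lfloor2^t/j^{2p+7}\rfloor$ for every $j\ge2$ such that $l\ge1$. The first $\theta$ returned is passed to Algorithm 1.

**Theorem 4.4.** *Assume (2).*

*(a) For every data vector $d$, the sampler terminates almost surely, and $(\theta,s)$ has exactly the joint posterior law.*

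*(b) Let $\mathcal T(d)$ be its expected number of products. If $d$ is drawn from (1), then for every $N\ge1$,*
$$\big(\mathbb E\,\mathcal T(d)^N\big)^{1/N}\le C(p,\varrho,N)\,k.$$
*The expected number of prior draws is $O(1+\log k)$.*

*Proof.* See Appendix A.3. ∎

Repeated calls give independent samples. Misspecification of the model can affect the cost, but not the exactness. For instance, suppose the true law of $d$ has a density with $L^2$ norm $B$ relative to its law under (1). Then the Cauchy-Schwarz inequality bounds the mean cost by $CBk$.

## 5 Examples and lower bounds

### 5.1 Slowly decaying spectra

Following [22], insert into (4) the polynomial $\prod_{i\le h}(\kappa_i-\kappa)/(\kappa_i+1)$ times a Chebyshev polynomial for $[0,\kappa_{h+1}]$. The first factor has modulus at most one on that interval. Hence
$$k\le\max_{\theta}\min_{0\le h<m}\Big\{h+1+\tfrac14\sqrt{1+\kappa_{h+1}}\,\log^+(64\operatorname{tr}K)\Big\}.$$

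Suppose that $\kappa_i\asymp\Lambda i^{-a}$ with $a>1$, where $\Lambda$ is large and $m\ge\Lambda^{1/a}$. Theorem 4.4 then gives an exact hierarchical sample with $O(\Lambda^{1/(a+2)}\log\Lambda)$ products.

By comparison, $h\asymp\Lambda^{1/a}$ eigenvalues exceed one. Any update of the prior covariance of rank at most $h/2$ leaves a subspace of dimension at least $h/2$ on which the variance is at least twice the posterior variance. Its total variation error therefore tends to one, even when $\theta$ is known. For $a=2$, a low-rank approximation needs rank of order at least $\Lambda^{1/2}$, whereas an exact sample costs $O(\Lambda^{1/4}\log\Lambda)$.

### 5.2 Limits of the result

Let $m=n$, $\mu=0$, $R=I$ and $Q=\tau I$, with $\tau$ uniform on $\{1,3\}$. Let $A$ be an orthogonal projector. Then $p=2$, $\varrho=3$ and $k=1$, so Theorem 4.4 gives an exact sample with $O(1)$ products on average.

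**Theorem 5.1.** *In this family, the following hold for all sufficiently large odd $m$.*

*(a) Suppose a rule draws $\tau$ using only $d$ and the complete output of gen-GK started from $d$. For some $A$, its total variation distance from the posterior, averaged over data from the model, is at least $1/6$.*

*(b) Suppose that for every $A$, and for data from the model, an algorithm estimates the posterior log odds to within $0.3$ with probability at least $2/3$. For some $A$, its expected cost is at least $cm$.*

*(c) Suppose an algorithm samples $\tau$ exactly for every $A$ and $d$. For some $A$ and $d$, its expected cost is at least $cm$.*

*Proof.* See Appendix A.4. ∎

## 6 Conclusions

For linear Gaussian inverse problems with unknown variance components, the posterior cannot in general be recovered from the MAP computation alone. It can, however, be sampled exactly at a constant multiple of that cost, for every forward operator and every hyperprior.

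This is a complexity result in exact arithmetic. The constants in our proof are large, and we have not tested an implementation. It would be useful to determine the best dependence on $p$ and $\varrho$, and to replace the maximum over $\Theta$ in Definition 2.1 by a posterior average. Another question is whether a constant factor suffices for covariance families that do not lie in a space of fixed dimension, such as Matérn kernels with a continuously varying correlation length.

## A Proofs

### A.1 Proofs for Section 3

Let $\mathcal R_l$ be the set of polynomials of degree at most $l$ with $r(-1)=1$ and all zeros in $[0,\infty)$. Such a polynomial is a product of factors $(z-\kappa)/(z+1)$ with $z\ge0$. Hence $|r|\le1$ on $[0,1]$, and $r(-t)\ge1$ for $t\ge1$.

For weights $w_i\ge0$, the least-degree minimizer of $\sum_iw_ir(\kappa_i)^2$ under the constraints in (5) belongs to $\mathcal R_l$. Indeed, either its zeros are exactly the nodes of positive weight, or it is the $l$th orthogonal polynomial for the weights $w_i(1+\kappa_i)$.

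**Proof of Proposition 3.1.** The bracket in the definition of $\psi$ vanishes at $\kappa=-t$. The integrand is therefore a polynomial in $\kappa$ of degree at most $2l$. For $\kappa\ge0$, the bracket lies between $1$ and $1+\kappa r(\kappa)^2$. Since
$$\int_1^\infty\frac{dt}{\pi(t+\kappa)\sqrt{t-1}}=(1+\kappa)^{-1/2},$$
the integral converges and (6) holds.

Next we find one deterministic polynomial that is small on the spectrum. Let $r^{(1)}$ be the random minimizer in (4) for $l=k$, and put $a_i=\kappa_ir^{(1)}(\kappa_i)^2$. By Hölder's inequality,
$$(\mathbb Ea_i^{1/5})^5\le\mathbb E[a_ig_i^2]\,\big(\mathbb E|g_i|^{-1/2}\big)^4\le9\,\mathbb E[a_ig_i^2],$$
because $(\mathbb E|g_i|^{-1/2})^4=8.75\ldots$. Take five independent copies and set $r_0=\kappa^2r^{(1)}\cdots r^{(5)}\in\mathcal R_{5k+2}$. Then $\kappa_ir_0(\kappa_i)^2$ is a product of five independent copies of $a_i$. Subadditivity of the fifth root gives
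$$\mathbb E\Big(\sum_i\kappa_ir_0(\kappa_i)^2\Big)^{1/5}\le\sum_i(\mathbb Ea_i^{1/5})^5\le\frac9{16}.$$

Fix a realization with $\sum_i\kappa_ir_0(\kappa_i)^2\le(9/16)^5<1/16$. Then $|r_0|\le1$ on the whole spectrum. For $\nu\ge0$, the polynomial $\tilde r=r_0^2(-\kappa r_0^2)^\nu$ lies in $\mathcal R_{15k(\nu+1)}$. On the spectrum it satisfies $\kappa(1+\kappa)\tilde r^2\le2(\kappa r_0^2)^{2\nu+1}$. Thus, for $l\ge15k$,
$$\min_{\tilde r\in\mathcal R_l}\sum_i\kappa_i(1+\kappa_i)\tilde r(\kappa_i)^2\le8^{-\lfloor l/(15k)\rfloor}\le e^{-l/(15k)}.\tag{9}$$

Finally we show that (5) does not overfit its five probes. Its objective is $\sum_iw_i\kappa_i(1+\kappa_i)r(\kappa_i)^2$ with independent $w_i\sim\chi_5^2$. Fix $i$ with $\kappa_i>0$ and condition on the other weights. Minimizing the other terms subject to $r(\kappa_i)=z$ gives $\beta(z-z_0)^2$ plus a constant, for some $\beta\ge0$ and $z_0$. Therefore
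$$r(\kappa_i)=\frac{\beta z_0}{\beta+w_i\kappa_i(1+\kappa_i)},$$
and $\varphi(w_i)=w_i^2r(\kappa_i)^2$ is bounded and nondecreasing. Since $\mathbb Ew_i^{-1}=\mathbb Ew_i^{-2}=1/3$,
$$\mathbb E\big[(w_i-1)r(\kappa_i)^2\big]=\mathbb E\Big[\varphi(w_i)\frac{w_i-1}{w_i^2}\Big]\ge\varphi(1)\,\mathbb E\frac{w_i-1}{w_i^2}=0.$$
So $\mathbb E\varepsilon$ is at most the expected minimum of (5). For $l\ge15k$, this is at most $5e^{-l/(15k)}$ by (9). For smaller $l$, the claimed bound exceeds one. ∎

**Proof of Proposition 3.2.** (a) We have $f^+_{\alpha,j}-f_\alpha=(x-1)^2\,\mathbb E[B\rho_j/x_B]$, where $\rho_j\ge0$ and $0\le B/x_B\le\varrho$. If $x\le j$, then $x_B\in[\varrho^{-1},j]$, so $\rho_j\le e^{-2j/\varrho}$.

(b) Draw a standard exponential variable $Z$; the required event is $Z>a$. For $j=1,2,\dots$, enclose $a$ using (a), and stop once $Z$ lies outside the enclosure. Reaching level $j$ takes $O(Sj^2)$ multiplications in total. For $j\ge\omega\ge\|X\|$, the enclosure has width at most $\varrho e^{-2j/\varrho}W$. The density of $Z$ is at most one, so this also bounds the probability of continuing past level $j$. The final level therefore has second moment at most $C(\omega+\log(2+W))^2$.

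(c) Put $\beta=1-\alpha/2$ and $\chi_j(x)=x\,(1-\beta f^-_{\beta,j}(x))$. Since $x^{\alpha/2}=x(1-\beta f_\beta(x))$, part (a) gives
$$1\le\chi_j(x)\,x^{-\alpha/2}\le1+x^\beta\big(f^+_{\beta,j}(x)-f^-_{\beta,j}(x)\big)\qquad(x\ge\varrho^{-1}).$$
In attempt $j=1,2,\dots$, draw $h\sim\mathcal N(0,I)$ and set $g=\chi_j(X)h$. Use (b) to accept $g$ with probability $\exp(-\frac12(g^\top X^{-\alpha}g-\|h\|^2))\le1$. An accepted $g$ has density proportional to $\exp(-\frac12g^\top X^{-\alpha}g)$, as required.

The acceptance probability is $\det(X^{\alpha/2}\chi_j(X)^{-1})$. For $j\ge\omega$, it is at least $1-\varrho\omega^3e^{-2j/\varrho}$, so it exceeds $1/2$ for $j\ge C\omega$. For every $j$ we have $\rho_j\le\omega^{2j^2}$ on the spectrum, and hence $\|Eg\|\le2\varrho\,\omega^{2j^2+3}\|Eh\|$. By (b), attempt $j$ has expected cost at most $C(\omega^2+j^4\log^2\omega)$. Summing over attempts gives $C\omega^6$. ∎

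### A.2 Uniform bounds for quadratic forms

Write $\|\cdot\|_N$ for the $L^N$ norm. For $N\ge2$, a polynomial $Z$ of degree at most two in Gaussian variables satisfies $\|Z\|_N\le(N-1)\|Z\|_2$ [23, Chapter 5]. In particular, for $G\sim\gamma$ and any square matrix $W$,
$$\big\|S^{-1}\operatorname{tr}(G^\top WG)-\operatorname{tr}W\big\|_N\le CS^{-1/2}\|W\|_F.\tag{10}$$

**Lemma A.1.** *(a) Let $|\cdot|$ be a Euclidean seminorm on $\mathbb R^p$, and let $\theta_1\in\Theta$. Suppose that $\|W_{\theta_1}\|_F\le1$ and $\|W_\theta-W_{\theta'}\|_F\le|\theta-\theta'|$ on $\Theta$. Then*
$$\Big\|\sup_{\theta\in\Theta}\frac{|S^{-1}\operatorname{tr}(G^\top W_\theta G)-\operatorname{tr}W_\theta|}{(1+|\theta-\theta_1|)^{3/2}}\Big\|_N\le CS^{-1/2}.$$

*(b) Let $\mathcal M$ be a space of matrices of dimension at most $p+1$. Let $g$ be a centered Gaussian vector with covariance at most $2\varrho I$. Then $\big\|\sup_{0\ne W\in\mathcal M}\|Wg\|/\|W\|_F\big\|_N\le C$.*

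*Proof.* (a) We may assume $N\ge2p$. The part of $\Theta$ within distance $R\ge1$ of $\theta_1$ has $2^{-i}R$-nets of size at most $C2^{ip}$. Chain along these nets. By (10), the supremum of the numerator over this part has $L^N$ norm at most
$$CS^{-1/2}\Big(1+R\sum_{i\ge0}2^{-i}2^{ip/N}\Big)\le CS^{-1/2}R.$$
Divide by $R^{3/2}$ and sum over $R=1,2,4,\dots$.

(b) Let $W_a$ be a Frobenius-orthonormal basis of $\mathcal M$. The squared supremum is at most $\sum_a\|W_ag\|^2$, whose moments are bounded by (10). ∎

### A.3 Proofs for Section 4

**Proof of Proposition 4.1.** Square roots of $Q$ are used only in the analysis. Put $H_Q=Q^{1/2}HQ^{1/2}$, which has the same nonzero eigenvalues as $K$. Put $w=Q^{1/2}A^\top R^{-1}b$ and $\zeta=Q^{-1/2}z$.

Then $\zeta\sim\mathcal N(\psi(H_Q)w,I)$, and the acceptance probability is $\exp(-\frac12\zeta^\top D(H_Q)\zeta)\le1$. An accepted $\zeta$ has density proportional to
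$$\exp\big(-\tfrac12\zeta^\top\psi(H_Q)(I+H_Q)\psi(H_Q)\zeta+\zeta^\top\psi(H_Q)w\big).$$
Thus $x=\psi(H_Q)\zeta$ has precision $I+H_Q$ and mean $(I+H_Q)^{-1}w$. The output $s=\mu+Q^{1/2}x$ has the stated law.

If $b\sim\mathcal N(0,C_\theta)$, then $w$ has covariance $H_Q(I+H_Q)$. For an accurate whitening, the failure probability is at most
$$\tfrac12\mathbb E\,\zeta^\top D(H_Q)\zeta=\tfrac12\sum_iD(\kappa_i)\big(1+(1+D(\kappa_i))\kappa_i\big)\le3\varepsilon.$$
It is therefore always at most $\min\{1,3\varepsilon\}$, and Proposition 3.1 applies. ∎

**Proof of Proposition 4.3(a).** The matrix $X_\theta$ is linear in $\theta$, and multiplication by each of its $p$ coefficients costs $O(l)$ products. For a fixed vector $v$, the vectors $X_\theta^iv$ with $i\le2j^2+2$ are polynomials in $\theta$ with $O(j^{2p})$ vector coefficients in total. So one polynomial $\Phi_G^-$ costs $O(lSj^{2p})$ products. Steps 1–4 and the at most $j$ envelopes $M(G)$ cost $O(lj^{2p+5})$.

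By Proposition 3.2, one draw of $G$ and one test (7) at the point $\theta$ have expected cost at most $ClS(1+\|E_\theta\|_F^6+\|E_\theta y\|^6)$. When step 5 is reached, the last term in parentheses has $q$-integral at most $j$.

To control the middle term, condition on steps 1–3. Put $I_6=\int\|E_\theta\|_F^6\,dq$, which we may assume is positive, and define
$$d\tilde q=\|E_\theta\|_F^6\,dq/I_6,\qquad Z_\theta=\|E_\theta G_2\|_F^2/\|E_\theta\|_F^2.$$
Then $F\ge I_6\int Z_\theta^3\,d\tilde q$, and each $Z_\theta$ is a convex combination of $\chi^2_7$ variables. Two applications of Jensen's inequality give
$$\mathbb E\big[I_6\mathbf 1_{F\le j}\big]\le j\,\mathbb E\int Z_\theta^{-3}\,d\tilde q\le j\,\mathbb E(\chi_7^2)^{-3}\le j.$$
The draws and tests in step 5 therefore have total expected cost at most $ClSj^2=Clj^6$. ∎

**Proof of Proposition 4.3(b).** Let $\theta^*\sim\pi_0$ be the hyperparameter that generated the data. Let $\mathcal E$ be the event that both whitenings are accurate. By Proposition 3.1, $\mathbb P(\mathcal E^c)\le30e^{-l/(15k)}$.

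Call an event *negligible* if its intersection with $\mathcal E$ has probability at most $Cj^{-N}$ for every $N$. Write $Z\prec Z'$ if $\{Z>j^\eta Z'\}$ is negligible for every fixed $\eta>0$, with constants allowed to depend on $\eta$. For functions of $\theta$, the event is that the inequality holds for some $\theta$. A variable with all moments bounded is $\prec1$, and the relation respects finite sums and products. We may assume that $j$ exceeds any fixed constant.

Define the seminorm $|\vartheta|=\|C_{\bar\theta}^{-1/2}C_\vartheta C_{\bar\theta}^{-1/2}\|_F$ on $\mathbb R^p$, and let $\Delta=\Delta(\theta)=|\theta-\theta^*|$. On $\mathcal E$, the spectra of $X_\theta$ and $\bar X_\theta$ lie in $[\varrho^{-1},2\varrho]$ for all $\theta\in\Theta$. Consequently,
$$\|X_\vartheta\|_F\asymp\|\bar X_\vartheta\|_F\asymp|\vartheta|,\qquad\|E_\theta\|_F\le1+C|\theta-\theta_0|.\tag{11}$$

*Step 1: the posterior is localized.* Put $Y_\theta=C_{\theta^*}^{-1/2}C_\theta C_{\theta^*}^{-1/2}$ and $g=C_{\theta^*}^{-1/2}b\sim\mathcal N(0,I)$. Then
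$$\Phi(\theta)-\Phi(\theta^*)=\tfrac12\log\det Y_\theta+\tfrac12g^\top(Y_\theta^{-1}-I)g.$$
Its mean is $\frac12\operatorname{tr}(\log Y_\theta+Y_\theta^{-1}-I)\asymp\Delta^2$. By Lemma A.1(a) with $S=1$, it differs from its mean by at most $\xi_0(1+\Delta)^{3/2}$, where $\xi_0$ has bounded moments. By Young's inequality, there is $\xi=C(1+\xi_0^4)\prec1$ such that $v(\theta)=\Phi(\theta)-\Phi(\theta^*)+\xi$ satisfies
$$c(1+\Delta)^2\le v\le C\Delta^2+2\xi\quad\text{on }\Theta.\tag{12}$$
It follows that
$$\int e^{v/2}d\pi_{\rm post}=\frac{\int e^{-v/2}d\pi_0}{\int e^{-v}d\pi_0}\le Ce^{2\xi}\,\frac{\int e^{-c\Delta^2/2}d\pi_0}{\pi_0\{\Delta\le1\}}.$$

Partition $\mathbb R^p$ into cubes $\mathcal C$ of diameter one for $|\cdot|$. If $\theta^*\in\mathcal C$, the last denominator is at least $\pi_0(\mathcal C)$. The expectation of the last fraction over $\theta^*\sim\pi_0$ is thus at most
$$\sum_{\mathcal C,\mathcal C'}\pi_0(\mathcal C')\,e^{-c\operatorname{dist}(\mathcal C,\mathcal C')^2/2}\le C,$$
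whatever $\pi_0$ is. Hence
$$L:=\max\Big\{1,\ \log\int e^{v/2}d\pi_{\rm post}\Big\}\prec1.\tag{13}$$

*Step 2: the center is close to $\theta^*$.* Condition on $\theta^*$ and on an accurate $\bar P$, so that $\bar y\sim\mathcal N(0,\bar X_{\theta^*})$. Let $W_a$ be a Frobenius-orthonormal basis of $\{\bar X_\vartheta:\vartheta\in\mathbb R^p\}$. Applying (10) to the matrices $W_aW_{a'}$ shows that $\langle\vartheta\rangle\asymp|\vartheta|$ for all $\vartheta$, outside a negligible event. Moreover,
$$J(\theta^*+\vartheta)-J(\theta^*)=\langle\vartheta\rangle^2+2\Big[S^{-1}\operatorname{tr}(G_0^\top\bar X_\vartheta\bar X_{\theta^*}G_0)-\bar y^\top\bar X_\vartheta\bar y\Big].$$
The bracket is linear in $\vartheta$, and both of its terms have mean $\operatorname{tr}(\bar X_\vartheta\bar X_{\theta^*})$. Applying (10) on the basis shows that its modulus is $\prec|\vartheta|$. Since $J(\hat\theta)\le J(\theta^*)$ and $\langle\theta_0-\hat\theta\rangle\le1$, we obtain
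$$\langle\theta_0-\theta^*\rangle\prec1,\qquad|\theta_0-\theta^*|\prec1.\tag{14}$$

*Step 3: the second whitening acts on the data as on a probe.* Let $\mathcal G$ be the set of cell representatives used in the rounding step. Use the same five probes to define a whitening $P_\vartheta$ at every $\vartheta\in\mathcal G$. Given $\theta^*$, these objects are independent of $b$.

If $P_\vartheta$ is accurate, let $\zeta_\vartheta$ be the supremum in Lemma A.1(b) for $g=P_\vartheta b$ and $\mathcal M=\operatorname{span}\{I,\,P_\vartheta C_\theta P_\vartheta^\top:\theta\in\Theta\}$. Otherwise let $\zeta_\vartheta=0$. At most $C(1+R)^p$ points of $\mathcal G$ lie within $\langle\cdot\rangle$-distance $R$ of $\theta^*$. By Minkowski's inequality,
$$\sum_{\vartheta\in\mathcal G}(1+\langle\vartheta-\theta^*\rangle)^{-p-1}\zeta_\vartheta$$
has bounded moments. With (14), this gives $\zeta_{\theta_0}\prec1$. Lemma A.1(b) also applies directly to fresh probes. Using (11), for $G\sim\gamma$ independent of the trial we get
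$$\|E_\theta y\|+\|E_\theta G_2\|_F+S^{-1/2}\|E_\theta G\|_F\prec1+\Delta.\tag{15}$$

*Step 4: the estimated likelihood is accurate.* On $[\varrho^{-1},2\varrho]$, the function $f_{1/S}$ is $\varrho^2$-Lipschitz, vanishes at $1$, and satisfies $|f_{1/S}(x)-\log x|\le C(x-1)^2/S$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm with the same constant. Lemma A.1(a) with $\theta_1=\theta_0$, together with (11) and (14), gives
$$|\widehat\Phi_G-\Phi|\prec S^{-1/2}(1+\Delta)^2.$$
Proposition 3.2(a) and (15) give $|\widehat\Phi_G-\Phi_G^-|\prec e^{-2j/\varrho}(1+\Delta)^2$. Since $S=j^4$, (12) yields $|\Phi_G^--\Phi|\prec j^{-2}v$. Thus, outside a negligible event,
$$|\Phi_G^--\Phi|\le\frac v{2j}\quad\text{on }\Theta.\tag{16}$$
The same argument applies to $G_1$. By Markov's inequality and (13), outside a negligible event the data and the first three steps of the trial satisfy the following conditions:

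- $j\ge8L$;
- (16) holds for $G_1$;
- (16) holds for a set of matrices $G$ of $\gamma$-measure at least $1/2$.

We assume these from now on.

*Step 5: screening and acceptance.* Write $\Phi=v+c_0$, where $c_0$ does not depend on $\theta$, and put $u=\Phi-U-c_0/j$. Then
$$u=\frac vj-\Big(1-\frac1j\Big)(\Phi_{G_1}^--\Phi)\in\Big[\frac v{2j},\frac{2v}j\Big].$$
Since $q\propto e^u\pi_{\rm post}$ and $u\ge0$, we have $q\le e^{2v/j}\pi_{\rm post}$. Using $j\ge8L$, Jensen's inequality and (13),
$$\int v^3dq\le CL^3\int e^{v/(2L)}d\pi_{\rm post}\le CL^3.$$
By (12) and (15), $F\prec1$. So the trial passes screening outside a negligible event.

Whenever (16) holds for $G$,
$$U-\Phi_G^-=-u-c_0/j+(\Phi-\Phi_G^-)\le-c_0/j,$$
and so $M(G)\le-c_0/j$. The acceptance probability (8) is therefore at least
$$\frac1{2\int e^u\,d\pi_{\rm post}}\ge\frac12e^{-4L/j}\ge\frac14.$$
All $j$ attempts are rejected with conditional probability at most $(3/4)^j$. ∎

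**Proof of Theorem 4.4.** (a) Condition on all earlier attempts and on steps 1–4 of the current trial. By Lemma 4.2, an accepted $\theta$ has law $\pi_{\rm post}$. Proposition 4.1 then gives the joint posterior law.

To prove termination, fix $d$. For $l\ge m$ we have $\varepsilon=0$ almost surely, so Algorithm 1 accepts and both whitenings in a trial are exact. As $j\to\infty$, $S^{-1}GG^\top\to I$ in probability. Hence $U-\Phi$ and $\Phi_G^--\Phi$ tend to zero uniformly in probability, while $F$ stays bounded in probability. The success probability of the trial therefore tends to one.

(b) By Proposition 4.3(a), stage $t$ has expected cost at most $C2^t\sum_jj^{-2}\le C2^t$ for every $d$. Let $\phi_t(d)$ be the probability that stage $t$, if run, returns nothing, and put $\phi_0=1$. The expected cost of sampling $\theta$ is at most $C\sum_{t\ge0}2^t\phi_t(d)$.

Put $x=2^t/k$. For large $x$, stage $t$ includes the trial with $j=\lfloor x^{1/(4p+14)}\rfloor$, and this trial has $l\ge\lfloor k\sqrt x\rfloor$. Proposition 4.3(b), applied with a sufficiently large exponent, gives $\mathbb E\phi_t\le Cx^{-2N}$. Since $0\le\phi_t\le1$,
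$$\|\phi_t\|_N\le\min\{1,\ C(k/2^t)^2\}.$$
Minkowski's inequality now bounds the $L^N$ norm of the expected cost by $Ck$.

The sampled $\theta$ and the data have the joint law prescribed by (1). Thus Proposition 4.1 applies to Algorithm 1, and the same summation bounds its cost by $Ck$ in $L^N$. Its expected number of attempts is at most $1+\sum_{t\ge0}\min\{1,15e^{-2^t/(15k)}\}=O(1+\log k)$, and each attempt uses one prior draw. ∎

### A.4 Proof of Theorem 5.1

The posterior log odds of $\tau=3$ against $\tau=1$ equal
$$\tfrac18\|Ad\|^2-\tfrac12\operatorname{rank}(A)\log2.\tag{17}$$

(a) The gen-GK output is a function of $Ad$ and $(I-A)d$. For a uniformly random projector of a given rank, these two orthogonal vectors have a uniformly random orientation, independent of their lengths.

Let $r=\lfloor m^{1/3}\rfloor$. Compare rank $r$ and $\tau=3$ with rank $2r$ and $\tau=1$. The squared lengths have the laws
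$$(4\chi^2_r,\ \chi^2_{m-r})\qquad\text{and}\qquad(2\chi^2_{2r},\ \chi^2_{m-2r}),$$
with independent components. By the local limit theorem, the total variation distance between these laws tends to that between $\mathcal N(0,2)$ and $\mathcal N(0,1)$, which is less than $1/4$.

In one of the two cases, the rule therefore outputs the wrong $\tau$ with probability at least $3/8$. In both cases, (17) shows that the posterior concentrates on the true $\tau$. Each value of $\tau$ has prior probability $1/2$, so the mean error is at least $3/16-o(1)$ for some $A$.

(b), (c) Write $m=2r+1$, and let $A=1\oplus\Pi$, where $\Pi$ is a uniformly random projector on $\mathbb R^{2r}$ of rank $r$ or $r+2$. We first show that distinguishing these two cases takes $\Omega(r)$ products.

After $i$ nonredundant products, the queries and responses span a known invariant subspace of dimension $2i$, on which $\Pi$ has rank $i$. On its complement, $\Pi$ is again uniformly random. We may take the next query $w$ to be a unit vector in that complement. The response consists of $\|\Pi w\|^2$ and a uniformly random direction.

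With $a=(r-i)/2$, the two possible laws of $\|\Pi w\|^2$ are $\mathrm{Beta}(a,a)$ and $\mathrm{Beta}(a+1,a-1)$. Their Kullback-Leibler divergence is $\log(a/(a-1))$. By the chain rule and Pinsker's inequality, the transcripts of $T\le r/2$ products are within $C\sqrt{T/r}$ in total variation.

Stopping an algorithm at 24 times its larger expected cost changes each of its two output laws by at most $1/24$. Thus any algorithm whose two output laws differ by at least $1/6$ has expected cost at least $cr$.

For (b), two extra products generate $d$ from the model and compute $\|Ad\|$. The two possible values of (17) differ by $\log2>0.6$. The estimate therefore identifies the rank with probability at least $2/3$.

For (c), take $d=\sqrt{4(r+1)\log2}\;e_1$. By (17), the posterior probability of $\tau=3$ is $1/2$ in one case and $1/3$ in the other. ∎

## References

1. A. K. Saibaba, J. Chung, K. Petroske. Uncertainty quantification in large Bayesian linear inverse problems using Krylov subspace methods. arXiv:1808.09066.
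2. J. Chung, A. K. Saibaba. Generalized hybrid iterative methods for large-scale Bayesian inverse problems. *SIAM J. Sci. Comput.* 39, 2017.
3. S. Agapiou, J. M. Bardsley, O. Papaspiliopoulos, A. M. Stuart. Analysis of the Gibbs sampler for hierarchical inverse problems. arXiv:1311.1138.
4. C. Fox, R. A. Norton. Fast sampling in a linear-Gaussian inverse problem. arXiv:1507.01614.
5. A. K. Saibaba, J. Bardsley, D. A. Brown, A. Alexanderian. Efficient marginalization-based MCMC methods for hierarchical Bayesian inverse problems. arXiv:1811.01091.
6. K. A. Hall-Hooper, A. K. Saibaba, J. Chung, S. M. Miller. Efficient iterative methods for hyperparameter estimation in large-scale linear inverse problems. arXiv:2311.15827.
7. E. Buser, J. Chung. Efficient sampling approaches based on generalized Golub-Kahan methods for large-scale hierarchical Bayesian inverse problems. arXiv:2502.03281.
8. S. Reilly, G. Stadler. Amortized low-rank approximation for hyperparameter marginalization in PDE-governed Bayesian inverse problems. arXiv:2607.03355.
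9. M. L. Stein, J. Chen, M. Anitescu. Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.* 7, 2013.
10. A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30, 2015.
11. L. Ellam, H. Strathmann, M. Girolami, I. Murray. A determinant-free method to simulate the parameters of large Gaussian fields. arXiv:1709.03312.
12. P. M. Kielstra, M. Lindsey. A gradient-based and determinant-free framework for fully Bayesian Gaussian process regression. arXiv:2412.20884.
13. M. A. Clark, A. D. Kennedy. Accelerating dynamical-fermion computations using the rational hybrid Monte Carlo algorithm with multiple pseudofermion fields. *Phys. Rev. Lett.* 98, 2007.
14. I. Murray, Z. Ghahramani, D. J. C. MacKay. MCMC for doubly-intractable distributions. *Proc. UAI*, 2006.
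15. J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* 8, 1998.
16. C. R. Rao. Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.* 1, 1971.
17. M. Anitescu, J. Chen, M. L. Stein. An inversion-free estimating equations approach for Gaussian process models. *J. Comput. Graph. Statist.* 26, 2017.
18. L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.
19. C. Li, S. Sra, S. Jegelka. Gaussian quadrature for matrix inverse forms with applications. *Proc. ICML*, 2016.
20. G. H. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.
21. C. Gilavert, S. Moussaoui, J. Idier. Efficient Gaussian sampling for solving large-scale inverse problems using MCMC methods. arXiv:1409.0606.
22. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
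23. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
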